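\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\tO}[1]{\tilde{O}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tight Pass--Space Trade-offs for Decision Tree Splits\\ in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors and for every number of passes $p$, the space needed to find a $(1+\epsilon)$-approximate decision tree split in a stream of labeled observations from $\{1,\ldots,N\}$. It is $\tilde\Theta(1+1/(p\epsilon))$ for insertion-only streams and $\tilde\Theta(N^{1/p}+1/(p\epsilon))$ when deletions are allowed. In particular, without deletions, a single deterministic pass with $\tO{1/\epsilon}$ space suffices. The previous algorithm with this guarantee, due to Pham, Ta, and Vu, uses $O(1/\beta)$ passes and $\tO{N^\beta/\epsilon^2}$ space. Our algorithm also implies the one-pass additive guarantee of Ta and Vu (2026) and answers their question about deterministic algorithms. The results hold for mean squared error, Gini impurity, and misclassification rate.
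\end{abstract}

\section{Introduction}

Tree learners such as CART \cite{CART} grow a tree one node at a time. At each node they look for the threshold on an attribute that best separates the labels. Pham, Ta, and Vu \cite{PTV} studied this step when the data arrive as a stream, with no assumption on their order or distribution. Their main theorem gives three algorithms for regression: an exact one that keeps counters for every distinct attribute value, a two-pass additive approximation, and a multi-pass multiplicative approximation. Ta and Vu \cite{TV} later achieved the additive guarantee in one pass.

An additive guarantee says little when some split fits the data well, and its cost grows quadratically with the range of the labels. A multiplicative guarantee has neither drawback. However, the known algorithm needs either polynomial space or a number of passes that grows with the domain. We show that this cost disappears for insertion-only streams, and that it is inherent when observations can be deleted.

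\paragraph{Compute the optimal split for regression.} The input is a stream $(x_1,y_1),\ldots,(x_m,y_m)$ with $x_i\in[N]=\{1,\ldots,N\}$ and $y_i\in\{0,1,\ldots,M\}$. Labels of fixed precision can be scaled to this form, and our multiplicative bounds depend on $M$ only logarithmically. The loss of a split $j$ is the mean squared error of the best constant predictions on its two sides:
\[
L(j)=\frac1m\left(\min_{c\in\mathbb R}\sum_{i:\,x_i\le j}(y_i-c)^2+\min_{c\in\mathbb R}\sum_{i:\,x_i>j}(y_i-c)^2\right),
\qquad \opt=\min_{j\in[N]}L(j).
\]
We call $j$ a \emph{$(1+\epsilon)$-approximate split} if $L(j)\le(1+\epsilon)\opt$. Theorem 1(3) of \cite{PTV} finds one in $O(1/\beta)$ passes and $\tO{N^\beta/\epsilon^2}$ space, with $\tO{1/\epsilon^2}$ update time.\footnote{The notations $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\log(NmM)$. A word has $\Theta(\log(NmM))$ bits. High probability means at least $1-1/N$. Lower bounds apply to randomized algorithms that succeed with probability at least $2/3$.}

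We assume throughout that $1/N\le\epsilon\le1$. For smaller $\epsilon$ the trade-offs below hold with $N$ in place of $1/\epsilon$, since one can evaluate $\lceil N/p\rceil$ splits exactly in each of $p$ passes.

\begin{theorem}[Main Result 1]\label{thm:insert}
For regression in insertion-only streams, the following hold.
\begin{enumerate}
\item A deterministic 1-pass algorithm finds a $(1+\epsilon)$-approximate split using $O(\epsilon^{-1}\log N\log(mM))$ words, $O(\log N)$ amortized update time, and $\tO{1/\epsilon}$ post-processing time.
\item For every $p\ge1$, a deterministic $p$-pass algorithm finds such a split in $\tO{1+1/(p\epsilon)}$ space.
\item Every $p$-pass algorithm needs $\Omega(1/(p\epsilon))$ bits. This holds even for $M=1$ and the weaker guarantee $L(j)\le\opt+\epsilon$.
\item For $N^{-1/2}\le\epsilon\le1/10$, every 1-pass algorithm that finds a $(1+\epsilon)$-approximate split needs $\Omega(\epsilon^{-1}\log^2N)$ bits, even for $M=1$ and $m=O(N^4)$.
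\end{enumerate}
\end{theorem}

When $m$ and $M$ are polynomial in $N$, parts (1) and (4) differ by one factor of $\log N$. Since $\opt\le M^2$, part (1) with accuracy $\epsilon/M^2$ gives additive error $\epsilon$ in $\tO{M^2/\epsilon}$ space. It therefore also implies the guarantees of Theorem 1(2) of \cite{PTV} and Theorem 1 of \cite{TV}, without randomness.

\paragraph{Handling deletions.} In a \emph{dynamic} stream, each of the $m$ updates inserts a pair $(x,y)$ or deletes a pair that is currently present. The loss is measured on the pairs that remain at the end.

\begin{theorem}[Main Result 2]\label{thm:dynamic}
For regression in dynamic streams and every $p\ge1$, the following hold.
\begin{enumerate}
\item A $p$-pass algorithm finds a $(1+\epsilon)$-approximate split with high probability in $\tO{N^{1/p}+1/(p\epsilon)}$ space.
\item Every $p$-pass algorithm with any finite approximation factor needs $\Omega(N^{1/p}/p^4)$ bits, even for $M=1$ and $m=O(p^2N^2)$.
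\end{enumerate}
\end{theorem}

If $p\le\log_2N$ then $p^4$ is polylogarithmic, and otherwise $N^{1/p}\le2$. Hence part (2) and Theorem \ref{thm:insert}(3) together match part (1) for all $p$ and $\epsilon$.

\paragraph{Compute the optimal split for classification.} Here the labels are binary. If one side of a split has $n_0$ and $n_1$ observations of the two classes, it contributes $\min\{n_0,n_1\}/m$ to the misclassification rate and $2n_0n_1/(m(n_0+n_1))$ to the Gini loss. An empty side contributes zero.

\begin{theorem}[Main Result 3]\label{thm:class}
Theorems \ref{thm:insert} and \ref{thm:dynamic} also hold, with $M=1$, for the Gini loss and for the misclassification rate.
\end{theorem}

Figure \ref{fig:summary} compares the old and new bounds for regression.

\begin{figure}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Stream & Space & Passes & Output guarantee & Reference\\ \hline
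I & $\tO{M^2/\epsilon}$ & 2 & $\opt+\epsilon$ & \cite{PTV}\\ \hline
I & $\tilde\Theta(M^2/\epsilon)$ & 1 & $\opt+\epsilon$ & \cite{TV}\\ \hline
I \& D & $\tO{N^\beta/\epsilon^2}$ & $O(1/\beta)$ & $(1+\epsilon)\opt$ & \cite{PTV}\\ \hline\hline
I & $\tilde\Theta(1/\epsilon)$ & 1 & $(1+\epsilon)\opt$ & Theorem \ref{thm:insert}\\ \hline
I & $\tilde\Theta(1+1/(p\epsilon))$ & $p$ & $(1+\epsilon)\opt$ & Theorem \ref{thm:insert}\\ \hline
D & $\tilde\Theta(N^{1/p}+1/(p\epsilon))$ & $p$ & $(1+\epsilon)\opt$ & Theorems \ref{thm:insert}, \ref{thm:dynamic}\\ \hline
\end{tabular}
\caption{Bounds for regression. I: insertion-only streams, D: dynamic streams.}
\label{fig:summary}
\end{figure}

\paragraph{Extending to multiple attributes.} Our algorithms also estimate the loss of the split they return. With $d$ attributes, one copy per attribute therefore finds a $(1+O(\epsilon))$-approximate pair of attribute and threshold in $d$ times the space.

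\paragraph{Massively parallel computation model.} The summary behind Theorem \ref{thm:insert}(1) can be merged. On $m^{1-\beta}$ machines it gives a $(1+\epsilon)$-approximate split in at most $\lceil1/\beta\rceil-1$ rounds with $\tO{m^\beta/\epsilon}$ memory per machine. The corresponding result of \cite{PTV} uses $O(1/\beta)$ rounds and $\tO{m^\beta/\epsilon^2}$ memory.

\paragraph{Related work and comparison to our results.} Domingos and Hulten \cite{DH} learn classification trees from i.i.d.\ streams, and Tatti \cite{Tatti} speeds up approximate split selection for sparse binary features. The works closest to ours are \cite{PTV} and \cite{TV}. The latter proves a one-pass $\Omega(M^2/\epsilon)$ lower bound for additive error and leaves the deterministic complexity open. Theorem \ref{thm:insert} settles that question up to polylogarithmic factors and, after scaling the labels, extends the lower bound to $\Omega(M^2/(p\epsilon))$ for $p$ passes.

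We build on several earlier ideas. Our one-pass summary is a variant of the q-digest \cite{SBAS}, and more specifically of its relative-error version by Cormode, Korn, Muthukrishnan, and Srivastava \cite{CKMS}. Relative estimates of the label moments do not suffice here, because the squared error is a difference of two nearly equal terms. We instead store a quadratic function at each node and compare functions pointwise. This is the semidefinite order, which Braverman et al.\ \cite{BDM} use for sliding windows, where the data arrive in sorted order. Our size bound uses a one-dimensional case of the online leverage scores of Cohen, Musco, and Pachocki \cite{CMP}; see \cite{WY} for integer inputs. Lemma \ref{lem:select} is the guess-and-search method of \cite{PTV} with one guess in place of two. From \cite{TV} we take the use of Count-Min sketches for label moments, which we apply after localizing and centering, and the heavy anchor points in the proof of Theorem \ref{thm:insert}(4).

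Theorem \ref{thm:dynamic}(2) is in the tradition of round and pass elimination \cite{MNSW,GM}. A similar bound for finding the minimum of a dynamic stream follows from \cite{GM}, as observed in \cite{CCTW}. In our problem the boundary can be located from either side, and both classes must be hidden at once. We do this by sharing the input additively among the players, a device also used to relate streaming algorithms to linear sketches \cite{HLY}.

\paragraph{Preliminaries and notation.} We assume $N\ge3$, $m\ge2$, and $M\ge1$, and put
\[
h=\lceil\log_2N\rceil,\qquad \Lambda=2+2\ln(mM),\qquad \eta=1/\lceil10/\epsilon\rceil .
\]
For a multiset $S$ of observations, define
\[
q_S(c)=\sum_{(x,y)\in S}(y-c)^2,\qquad g(S)=\min_{c\in\mathbb R}q_S(c).
\]
An interval in place of $S$ stands for the observations with $x$ in that interval. The quadratic $q_S$ has integer coefficients, fits in $O(1)$ words, and is additive in $S$. We write $q\le q'$ if $q(c)\le q'(c)$ for every real $c$. This can be tested in $O(1)$ time from the coefficients and discriminant of $q'-q$.

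The function $g$ is monotone under inclusion. Two distinct integer labels already give $g\ge1/2$, so $g$ takes values in $\{0\}\cup[1/2,mM^2]$. For $0\le j\le N$ let
\[
F(j)=g([1,j]),\qquad G(j)=g((j,N]).
\]
Then $F$ is nondecreasing, $G$ is nonincreasing, and $L$ is proportional to $F+G$. The splits $0$ and $N$ have the same loss, so we allow either as output. Finally, $[E]$ is the indicator of $E$, $\TV$ is total variation distance, and entropy is measured in bits.

\paragraph{Paper organization.} Sections \ref{sec:insert} and \ref{sec:dynamic} treat regression without and with deletions. Section \ref{sec:class} treats classification and Section \ref{sec:mpc} the parallel model. Appendix \ref{sec:omitted} proves Theorem \ref{thm:insert}(4).

\section{Compute the Optimal Split for Regression in Insertion-Only Streams}\label{sec:insert}

\paragraph{From estimates to a split.} We first reduce the problem to estimating $F$ and $G$ with relative error.

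\begin{lemma}\label{lem:select}
Suppose we can evaluate functions $\tilde F,\tilde G$ with $|\tilde F-F|\le\eta F$ and $|\tilde G-G|\le\eta G$. Then a $(1+\epsilon)$-approximate split can be found by $O(\Lambda/\epsilon)$ separate searches, each of which uses $O(1)$ words and evaluates the functions at no more than $h+2$ points.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ consist of $0$ and the numbers $2^a(1+b\eta)$ for integers $a,b$ with $1/2\le2^a\le4mM^2$ and $0\le b<1/\eta$. Fix $z\in\mathcal Z$. Since $\tilde F(0)=0$, a binary search with at most $h+1$ evaluations finds $j_z$ such that $\tilde F(j_z)\le z$ and either $j_z=N$ or $\tilde F(j_z+1)>z$. This does not require $\tilde F$ to be monotone. We output the $j_z$ that minimizes $\tilde F+\tilde G$.

Let $j^\star$ be optimal. Some $z\in\mathcal Z$ satisfies $(1+\eta)F(j^\star)\le z\le(1+\eta)^2F(j^\star)$. Every $j\le j^\star$ has $\tilde F(j)\le z$, so $j_z\ge j^\star$ and $G(j_z)\le G(j^\star)$. Also $F(j_z)\le z/(1-\eta)$. The final comparison loses a factor of at most $(1+\eta)/(1-\eta)$. The overall factor is thus at most $(1+\eta)^3/(1-\eta)^2\le1+10\eta\le1+\epsilon$, using $\eta\le1/10$.
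\end{proof}

It is therefore enough to produce quadratics $\tilde q_j$ with
\begin{equation}\label{eq:goal}
(1-\eta)\,q_{[1,j]}\le\tilde q_j\le(1+\eta)\,q_{[1,j]}\qquad\text{for all }0\le j\le N.
\end{equation}
We then take $\tilde F(j)=\min_c\tilde q_j(c)$. A second copy of the construction, applied to $N+1-x$ in place of $x$, gives $\tilde G$.

\paragraph{Scores of the observations.} The next lemma bounds the size of all our summaries. The scores appear only in the analysis.

\begin{lemma}\label{lem:scores}
Any multiset of at most $m$ observations can be given nonnegative scores, with total at most $\Lambda$, such that the following holds. If $T$ is any collection of these observations that lies in $[1,b]$, and $\tau(T)$ is its total score, then
\[
q_T\le\tau(T)\,q_{[1,b]}.
\]
\end{lemma}

\begin{proof}
Number the observations in nondecreasing order of $x$. Let $q_i$, $\mu_i$, and $g_i$ be the quadratic, the mean label, and the squared error of the first $i$ of them, with $q_0=0$ and $g_0=0$. Then
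\[
q_i(c)=g_i+i(\mu_i-c)^2,\qquad g_i=q_{i-1}(\mu_i)+(y_i-\mu_i)^2\ge g_{i-1}+(y_i-\mu_i)^2 .
\]
Put $\sigma_i=(g_i-g_{i-1})/g_i$ if $g_i>0$, and $\sigma_i=0$ otherwise. Give observation $i$ the score $\tau_i=\sigma_i+1/i$. By Cauchy--Schwarz,
\[
(y_i-c)^2\le\left(\sqrt{\sigma_ig_i}+|\mu_i-c|\right)^2\le\left(\sigma_i+\tfrac1i\right)\left(g_i+i(\mu_i-c)^2\right)=\tau_i\,q_i(c).
\]
If $x_i\le b$ then $q_i\le q_{[1,b]}$, and summing over $T$ gives the stated inequality.

At the first index with $g_i>0$ we have $\sigma_i=1$ and $g_i\ge1/2$. At later indices, $\sigma_i\le\ln(g_i/g_{i-1})$. As $g_i\le mM^2/4$, the scores sum to at most $(1+\ln m)+1+\ln(mM^2/2)\le\Lambda$.
\end{proof}

Call an interval $[a,b]$ \emph{flat} if $q_{[a,b]}\le q_{[1,a)}$, and \emph{steep} otherwise.

\begin{lemma}\label{lem:steep}
A family of pairwise disjoint steep intervals has at most $2\Lambda$ members.
\end{lemma}

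\begin{proof}
If $[a,b]$ is steep, then $q_{[a,b]}(c)>q_{[1,b]}(c)/2$ for some $c$. By Lemma \ref{lem:scores}, its observations have total score more than $1/2$.
\end{proof}

\paragraph{Multiplicative error approximation in one pass.} Consider the complete binary tree of dyadic intervals of $[2^h]$, and write $[a_v,b_v]$ for the interval of node $v$. A \emph{digest} assigns each observation to a node whose interval contains it. For each nonempty node $v$, it stores only the quadratic $d_v$ of the observations assigned to $v$. Let $\delta=\eta/h$. The digest is \emph{valid} if
\begin{equation}\label{eq:valid}
d_v\le\delta\,q_{[1,a_v)}\qquad\text{for every internal node }v.
\end{equation}
The right-hand side refers to the true data. It can only grow under insertions, so adding a new observation to its leaf preserves validity. The estimates of the digest are
\[
\tilde q_j=\sum_{v:\,b_v\le j}d_v .
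\]

\begin{lemma}\label{lem:accuracy}
A valid digest satisfies $(1-\eta)q_{[1,j]}\le\tilde q_j\le q_{[1,j]}$ for all $j$.
\end{lemma}

\begin{proof}
Every observation counted in $\tilde q_j$ lies in $[1,j]$. An uncounted observation in $[1,j]$ is assigned to a node with $a_v\le j<b_v$. There are at most $h$ such nodes, they are all internal, and each has $d_v\le\delta q_{[1,j]}$ by \eqref{eq:valid}.
\end{proof}

\begin{algorithm}[H]
\caption{Compressing a valid digest.}\label{alg:compress}
Keep a copy of the input digest. Below, $\tilde q$ denotes the estimates of this copy.\\
\ForEach{level of internal nodes, from the bottom to the root}{
  \ForEach{node $v$ on this level that has a nonempty child}{
    Let $d$ be the sum of the quadratics at $v$ and at its two children.\\
    \If{$d\le\delta\,\tilde q_{a_v-1}$}{Set $d_v\leftarrow d$ and empty both children.}
  }
}
\end{algorithm}

\begin{lemma}\label{lem:compress}
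Given a valid digest with $k$ nonempty nodes, Algorithm \ref{alg:compress} uses $O(k)$ words and $O(kh)$ time. It returns a valid digest with $O(h\Lambda/\epsilon)$ nonempty nodes.
\end{lemma}

\begin{proof}
The output is valid because $\tilde q_{a_v-1}\le q_{[1,a_v)}$.

Say that $v$ \emph{fails} if it is tested and the test is false. In that case let $T_v$ be the observations at $v$ and its children at the time of the test. Every nonempty node of the output, other than the root, is a child of a failed node. It thus suffices to count failed nodes.

By Lemma \ref{lem:steep}, each level has at most $2\Lambda$ steep nodes. If a failed node $v$ is flat, then for some $c$,
\[
q_{T_v}(c)>\delta\,\tilde q_{a_v-1}(c)\ge\frac\delta2\,q_{[1,a_v)}(c)\ge\frac\delta4\,q_{[1,b_v]}(c),
\]
by Lemma \ref{lem:accuracy} and flatness. Lemma \ref{lem:scores} gives $\tau(T_v)>\delta/4$.

Each observation belongs to at most two of the sets $T_v$. Indeed, if it is at $v$ just before $v$ is tested, then $v$ is its node in the input digest. If it is at a child of $v$ when $v$ fails, then it takes part in no later test. Hence at most $8\Lambda/\delta$ flat nodes fail, and the output has at most $1+2(2h\Lambda+8\Lambda/\delta)=O(h\Lambda/\epsilon)$ nonempty nodes.

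For the running time, radix sort the input nodes by $b_v$ in $O(kh)$ time. The number of nonempty nodes never increases. Each level can then be processed from left to right in $O(k)$ time, with one scan of the sorted copy supplying the values $\tilde q_{a_v-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:insert} (1)]
Start with the empty digest. When the current digest has $k$ nonempty nodes, buffer the next $\max\{k,1\}$ observations (or all that remain), add them to their leaves, and run Algorithm \ref{alg:compress}. By Lemma \ref{lem:compress}, this takes $O(h\Lambda/\epsilon)$ words and $O(h)$ amortized time per observation. The digest remains valid however many compressions occur, so Lemma \ref{lem:accuracy} gives \eqref{eq:goal}.

At the end, sort the nodes by $b_v$ and form prefix sums. Any $\tilde q_j$ can then be found in $\tO{1}$ time, and Lemma \ref{lem:select} returns the split in $\tO{1/\epsilon}$ time.
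\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:insert} (2)]
If $p<h+2$, the claim follows from part (1). Otherwise we apply Lemma \ref{lem:select} with the exact functions $F$ and $G$. One pass evaluates both at a given point using six counters. Divide the searches evenly into $\lfloor p/(h+2)\rfloor$ batches, run the batches one after another, and keep the best split found. This uses at most $p$ passes and $O(1+h\Lambda/(p\epsilon))$ words.
\end{proof}

\paragraph{Lower bound.} In set disjointness, Alice and Bob hold $a,b\in\{0,1\}^n$ and must decide whether $a_l=b_l=1$ for some $l$. Any randomized protocol with error at most $1/3$ communicates $\Omega(n)$ bits \cite{KS,Razborov}. We build a data set with many nearly tied splits, in which a common element breaks the tie.

\begin{proof}[Proof of Theorem \ref{thm:insert} (3)]
Let $n=\lfloor1/(1600\epsilon)\rfloor$, which we may assume exceeds a large constant, and let $m=400n$. Note that $8n\le N$. We use labels $\pm1$; mapping them to $\{0,1\}$ divides all losses by $4$. For real $k\in[0,m]$, put
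\[
\phi(k)=\sqrt{k(m-k)},\qquad f(k)=\min\{k/2,\ (m-k)/2,\ \phi(k)/4\}.
\]
The function $f$ is concave, vanishes at $0$ and $m$, and has slopes in $[-1/2,1/2]$. On $[m/4,3m/4]$ we have $f=\phi/4$, $0.43m\le\phi\le m/2$, and $|\phi'|/4\le0.15$.

Let $\lambda_i=2\lfloor f(100i)/2\rfloor$ for $0\le i\le4n$. For $i\in[4n]$, block $i$ consists of $100$ observations at $x=2i$ whose labels sum to $\lambda_i-\lambda_{i-1}$. This sum is even and at most $52$ in absolute value, so the block exists and has at least $24$ positive labels. For $l\in[n]$, Alice and Bob each own ten positive observations of block $i=n+l$. Alice moves hers to $x=2i-1$ if $a_l=1$, and Bob moves his there if $b_l=1$. Alice supplies all the other observations.

The labels sum to zero. So a split with $k$ observations of label sum $\lambda$ on its left has loss
\[
1-\frac1m\left(\frac{\lambda^2}{k}+\frac{\lambda^2}{m-k}\right)=1-\rho^2,\qquad\text{where }\rho=\lambda/\phi(k),
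\]
with $\rho=0$ if a side is empty. A split that divides no block has $0\le\rho\le1/4$. The split $2i-1$ with $i=n+l$ has $k=100(i-1)+w$ and $\lambda=\lambda_{i-1}+w$, where $w=10(a_l+b_l)$. Hence
\[
0.85w-2\le\lambda-\phi(k)/4\le1.15w .
\]
This gives $0\le\rho\le1/4+27/m$ if $w\le10$, and $\rho\ge1/4+30/m$ if $w=20$.

Thus a split that comes from a common element beats every split that does not by more than $1/m$. With labels in $\{0,1\}$, the gap exceeds $1/(4m)\ge\epsilon$. If the inputs intersect, every split with $L(j)\le\opt+\epsilon$ therefore names a common element.

The players simulate a $p$-pass algorithm with $s$ bits of memory and then check the element named by its output, if any. This solves disjointness with $2ps+O(\log n)$ bits, so $s=\Omega(n/p)$.
\end{proof}

\section{Compute the Optimal Split for Regression in Dynamic Streams}\label{sec:dynamic}

\paragraph{Multiplicative error approximation in $p$ passes.} A deletion can destroy \eqref{eq:valid}, so we need a different summary. We use the first $p-1$ passes to partition $[N]$ into a few intervals, each of which is flat or short. Inside a flat interval, an additive estimate is enough. In this section all quadratics, and the terms flat and steep, refer to the final data.

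\begin{theorem}[Count-Min sketch with dyadic ranges \cite{CM}]\label{thm:cm}
Suppose a vector $w\in\mathbb Z^N$ receives at most $m$ additive updates of magnitude $(mM)^{O(1)}$ and is nonnegative at the end. There is a sketch with $\tO{1/\alpha}$ space and $\tO{1}$ update and query time that estimates all prefix sums of $w$ within $\alpha\|w\|_1$. Its failure probability is $(NmM)^{-C}$ for any desired constant $C$.
\end{theorem}

\begin{algorithm}[H]
\caption{A $p$-pass summary of a dynamic stream.}\label{alg:dynamic}
Let $t=\lceil N^{1/p}\rceil$. Start with the single cell $[1,N]$, and treat it as steep.\\
\For{$r=1,\ldots,p-1$}{
  Cut each steep cell into at most $t$ cells of length at most $t^{p-r}$.\\
  {\bf Pass $r$}: Compute $q_I$ exactly for every cell $I$.\\
  While the union of two adjacent cells is flat, merge them.
}
Cut each steep cell into singletons.\\
{\bf Pass $p$}: Compute $q_I$ exactly for each of these singletons. For every other nonempty cell, with mean label $\mu$, keep four sketches from Theorem \ref{thm:cm} with $\alpha=\eta/2$. In them, an observation $(x,y)$ of the cell has the weights $1$, $\max\{y-\mu,0\}$, $\max\{\mu-y,0\}$, and $(y-\mu)^2$ at coordinate $x$.
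\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:dynamic} (1)]
If $p\ge h+2$, we use the batched searches from the proof of Theorem \ref{thm:insert}(2), whose exact counters support deletions. Otherwise it suffices to achieve $\tO{N^{1/p}+1/\epsilon}$ space, and we use Algorithm \ref{alg:dynamic}.

The quadratics of the cells determine whether any run of consecutive cells is flat, so the tests can be carried out. Merging creates only flat cells. By induction, every steep cell has length at most $t^{p-r}$ after iteration $r$. At that point the union of any two adjacent cells is steep, so Lemma \ref{lem:steep} bounds the number of cells by $4\Lambda+1$. Each pass therefore keeps $O(\Lambda t)$ exact counters, and the last pass also keeps $O(\Lambda)$ sketches. The weights become integers of size $(mM)^{O(1)}$ when multiplied by the square of the number of observations in the cell. The total space is $\tO{t+1/\epsilon}$.

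With high probability all sketches are accurate. We now verify \eqref{eq:goal}. If $j$ is in a singleton or an empty cell, then $q_{[1,j]}$ is known exactly. Otherwise $j$ is in a flat cell $I=[a,b]$ with mean label $\mu$. Writing $e_i=y_i-\mu$, we have
\[
q_{[1,j]}(c)=q_{[1,a)}(c)+\sum_{a\le x_i\le j}e_i^2+2(\mu-c)\sum_{a\le x_i\le j}e_i+(\mu-c)^2\sum_{a\le x_i\le j}1 .
\]
The first term is known. Define $\tilde q_j$ by replacing the three sums with their estimates, using two sketches for the middle sum. For every $c$, the error is at most
\[
\alpha\sum_{x_i\in I}\left(|e_i|+|\mu-c|\right)^2\le2\alpha\sum_{x_i\in I}\left(e_i^2+(\mu-c)^2\right)=\eta\,q_I(c)\le\eta\,q_{[1,j]}(c).
\]
The last step uses that $I$ is flat. Lemma \ref{lem:select} completes the proof.
\end{proof}

\paragraph{Lower bound.} We hide a split of loss zero at a random leaf of a tree of depth $p$. Informally, the first pass is spent finding the first step of the path, the second pass finding the second step, and so on. No pass remains to read the leaf.

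We view a data set as its frequency vector, indexed by $U=[N]\times\{0,1\}$, and put $n=|U|=2N$. Let $t=\lfloor(N/3)^{1/p}\rfloor$. Take an ordered complete $t$-ary tree of depth $p$ whose leaves are consecutive triples of positions in $[N]$. For each node $v$, we define a distribution $\mathcal D_v$ on vectors in $\{0,1\}^U$ supported on the positions below $v$.
\begin{itemize}
\item If $v$ is the leaf $\{x+1,x+2,x+3\}$, draw a fair bit $\theta$. The data set consists of $(x+1+\theta,0)$ and $(x+2+\theta,1)$.
\item Otherwise, let $u_1,\ldots,u_t$ be the children of $v$. For each $l$, let $A_l$ be zero with probability $1/2$, and otherwise the label-$0$ part of a fresh sample from $\mathcal D_{u_l}$. Define $B_l$ in the same way with label $1$. These $2t$ vectors are independent. Independently of them, draw a uniform $i\in[t]$ and a sample $z'\sim\mathcal D_{u_i}$. The data set is
\begin{equation}\label{eq:step}
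\zeta+z',\qquad\text{where }\zeta=\sum_{l<i}A_l+\sum_{l>i}B_l .
\end{equation}
\end{itemize}

Let $z$ be a sample at the root $v_0$. Unfolding the recursion gives a path $v_0,\ldots,v_p$, noise vectors $\zeta_1,\ldots,\zeta_p$, and a bit $\theta$. For $0\le r\le p$, write
\[
z=\zeta_1+\cdots+\zeta_r+z_r,\qquad \omega_r=(v_{r+1},\zeta_{r+1},\ldots,v_p,\zeta_p,\theta).
\]
The pair $(v_r,\omega_r)$ determines $z_r\in\{0,1\}^U$. Given $v_r$, the variables $\zeta_1,\ldots,\zeta_r,\omega_r$ are mutually independent.

In $z$, every observation of label $0$ is to the left of every observation of label $1$, and the two observations in $v_p$ are adjacent. So $\opt=0$, exactly one split has loss zero, and this split determines $\theta$. An algorithm with a finite approximation factor must output it.

The next lemma says that when a vector has nearly full entropy, the noise $\zeta$ conceals a further shift by $z'$.

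\begin{lemma}\label{lem:smooth}
Let $Q\ge2n$. Let $Y\in\{0,\ldots,Q-1\}^U$ and $W$ be discrete random variables with $H(Y\mid W)\ge n\log_2Q-\ell$. Fix an internal node and draw $(i,\zeta,z')$ as in \eqref{eq:step}, independently of $(Y,W)$. Then the distance between the conditional laws of $(W,Y-\zeta-z')$ and $(W,Y-\zeta)$ given $(i,z')$ is at most $\sqrt{8(\ell+1)/t}$ in expectation.
\end{lemma}

\begin{proof}
Let $Y_l=Y-A_1-\cdots-A_l$. Since $A_l$ is independent of $(W,Y_{l-1})$, the mutual information $\kappa_l$ between $A_l$ and $(W,Y_l)$ equals $H(Y_l\mid W)-H(Y_{l-1}\mid W)$. The $A_l$ have disjoint supports, so $Y_t\in\{-1,\ldots,Q-1\}^U$. Therefore
\[
\sum_{l=1}^t\kappa_l\le n\log_2(Q+1)-n\log_2Q+\ell\le\ell+1 .
\]

For a fixed vector $a$, let $P_{l,a}$ be the law of $(W,Y_{l-1}-a)$, and let $\bar P_l$ be the law of $(W,Y_l)$. Pinsker's and Jensen's inequalities give $\E\,\TV(P_{l,A_l},\bar P_l)\le\sqrt{\kappa_l/2}$. Now let $a$ be the label-$0$ part of a sample from $\mathcal D_{u_l}$. As $A_l$ is an equal mixture of $0$ and $a$,
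\[
\E_a\TV(P_{l,a},P_{l,0})\le\E_a\TV(P_{l,a},\bar P_l)+\TV(P_{l,0},\bar P_l)=2\,\E\,\TV(P_{l,A_l},\bar P_l)\le\sqrt{2\kappa_l}.
\]
The average over $l$ is at most $\sqrt{2(\ell+1)/t}$. Subtracting the independent vector $\sum_{l'>l}B_{l'}$ on both sides cannot increase a distance.

Write $z'=a+b$ for its label-$0$ and label-$1$ parts. We have shown that, given $(i,z')$, the laws of $(W,Y-\zeta-a)$ and $(W,Y-\zeta)$ are at expected distance at most $\sqrt{2(\ell+1)/t}$. The same argument with $B_t,B_{t-1},\ldots,B_1$ gives this bound with $b$ in place of $a$. For fixed $a$ and $b$, translation invariance and the triangle inequality show that the shift by $a+b$ costs at most the sum of the two distances. This step does not need $a$ and $b$ to be independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic} (2)]
Consider a $p$-pass algorithm with $s\ge1$ bits of memory. Set
\[
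Q=24pn,\qquad \ell=p(p+1)s,\qquad \Delta=n/Q+\sqrt{8(\ell+1)/t}.
\]

\emph{The protocol.} Draw masks $R=(R_1,\ldots,R_p)$ uniformly from $\{0,\ldots,Q-1\}^U$, independently of each other and of the instance. Put $R_0=R_{p+1}=0$. There are $p+1$ players. Player $k\in\{0,\ldots,p\}$ receives $R_k-R_{k+1}$, except that $z$ is added to the vector of player $0$.

The players append their vectors to the stream, as unit updates, in the order $p,p-1,\ldots,0$. The frequency vector is $R_k$ after player $k\ge1$ and $z$ after player $0$. Each coordinate changes monotonically during a turn, so it is never negative. The stream has at most $(p+1)nQ=O(p^2N^2)$ updates.

In each pass, every player runs the algorithm on its part and announces the memory state. Fixing the random bits, we obtain a deterministic protocol with at most $\ell$ bits of transcript. Its last message determines a guess for $\theta$ that is correct with probability at least $2/3$. We extend the protocol arbitrarily to all integer input vectors.

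Let $\Pi_0$ be empty and let $\Pi_{p+1}$ be the full transcript. For $1\le r\le p$, let $\Pi_r$ be the transcript up to and including the message of player $r$ in pass $r$. For every $0\le r\le p$, player $r$ sends none of the messages that extend $\Pi_r$ to $\Pi_{r+1}$.

\emph{Moving the instance between players.} For $0\le r\le p$, let $\mathcal E_r$ be the experiment in which player $k$ receives
\[
R_k-R_{k+1}+[1\le k\le r]\,\zeta_k+[k=r]\,z_r .
\]
Thus $\mathcal E_0$ is the experiment above. For $r<p$, let $R^-$ be $R$ with $R_{r+1}$ replaced by $R_{r+1}-z_r$. Since $z_r=\zeta_{r+1}+z_{r+1}$, the inputs in $\mathcal E_r$ with masks $R$ equal the inputs in $\mathcal E_{r+1}$ with masks $R^-$. For each fixed instance, the laws of $R$ and $R^-$ are within distance $n/Q$. We conclude:
\begin{quote}
(M) The joint law of the instance (with all its random choices), the transcript, and $R$ in $\mathcal E_{r+1}$ is within $n/Q$ of the joint law of the instance, the transcript, and $R^-$ in $\mathcal E_r$.
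\end{quote}

\emph{Extending the transcript.} In $\mathcal E_r$, condition on $(v_r,\omega_r,R)$. The remaining variables $\zeta_1,\ldots,\zeta_r$ are independent, their laws depend only on $v_r$, and $\zeta_k$ affects only the input of player $k$. The event $\Pi_r=\pi$ is an intersection of conditions, one on each player's input. Hence the $\zeta_k$ remain independent given this event. For $k<r$, the law of $\zeta_k$ is then its prior conditioned on $R_k-R_{k+1}+\zeta_k$ being consistent with $\pi$, which does not involve $\omega_r$. Since player $r$ is silent until $\Pi_{r+1}$ is complete, we conclude:
\begin{quote}
(K) In $\mathcal E_r$, the conditional law of $\Pi_{r+1}$ given $(v_r,\omega_r,\Pi_r,R)$ is a kernel $K_r$ that depends only on $(v_r,\Pi_r,R)$.
\end{quote}
On arguments of probability zero, we let $K_r$ return a fixed string of the right length.

\emph{The induction.} We claim that for each $0\le r\le p$, the law of $(v_r,\omega_r,\Pi_r,R)$ in $\mathcal E_r$ is within $r\Delta$ of a law $\mathcal I_r$ under which $(v_r,\omega_r)$ has its true distribution and, given $v_r$:
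\begin{enumerate}
\item[(a)] $(\Pi_r,R)$ is independent of $\omega_r$;
\item[(b)] $R_{r+1},\ldots,R_p$ are uniform on $\{0,\ldots,Q-1\}^U$, and independent of each other and of $(R_1,\ldots,R_r)$.
\end{enumerate}
For $r=0$, the law in $\mathcal E_0$ has these properties. Suppose the claim holds for some $r<p$. Extend $\mathcal I_r$ by drawing $\Pi_{r+1}$ from $K_r$. By (K), the extended law is within $r\Delta$ of the corresponding law in $\mathcal E_r$. By (M), the law of $(v_{r+1},\omega_{r+1},\Pi_{r+1},R)$ in $\mathcal E_{r+1}$ is then within $r\Delta+n/Q$ of the law of
\begin{equation}\label{eq:hybrid}
(v_{r+1},\omega_{r+1},\Pi_{r+1},R^-)\quad\text{under the extended }\mathcal I_r .
\end{equation}

Under the extended $\mathcal I_r$, condition on $v_r$. Let $Y=R_{r+1}$, and let $W$ consist of $\Pi_{r+1}$ and all the other masks. By (a) and the form of $K_r$, the pair $(Y,W)$ is independent of $\omega_r$. By (b), and because $\Pi_{r+1}$ has at most $\ell$ bits, $H(Y\mid W)\ge n\log_2Q-\ell$.

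The changed mask in \eqref{eq:hybrid} is $Y-\zeta_{r+1}-z_{r+1}$. Define $\mathcal I_{r+1}$ by replacing it with $Y-\zeta_{r+1}$. Given $(v_{r+1},\omega_{r+1})$, the two conditional laws depend on $\omega_{r+1}$ only through $z_{r+1}$, and they are the laws compared in Lemma \ref{lem:smooth}. The replacement therefore costs at most $\sqrt{8(\ell+1)/t}$, for a total of $(r+1)\Delta$. Property (a) holds because $(W,Y,\zeta_{r+1})$ is independent of $\omega_{r+1}$ given $v_{r+1}$. Property (b) holds because only $R_{r+1}$ was changed, and $(v_{r+1},\zeta_{r+1})$ is independent of the masks given $v_r$. This proves the claim.

\emph{Conclusion.} Extend $\mathcal I_p$ by $K_p$. Since $\omega_p=\theta$, property (a) makes the full transcript independent of the fair bit $\theta$ given $v_p$. The guess is then correct with probability $1/2$. It follows that the success probability is at most $1/2+p\Delta$ in $\mathcal E_p$. Applying (M) $p$ times to return to $\mathcal E_0$, we obtain
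\[
\frac23\le\frac12+p\Delta+\frac{pn}{Q}=\frac12+\frac1{12}+p\sqrt{\frac{8(\ell+1)}{t}} .
\]
Hence $3p^2s\ge\ell+1\ge t/(1152p^2)$. As $t\ge N^{1/p}/6$, we get $s=\Omega(N^{1/p}/p^4)$.
\end{proof}

\section{Compute the Optimal Split for Classification}\label{sec:class}

Our summaries approximate the cost of every constant prediction at once. This lets us reuse them for both classification losses.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Encode the classes as $0$ and $1$. A side with class counts $n_0,n_1$ has squared error $n_0n_1/(n_0+n_1)$. So the Gini loss is twice the regression loss, as noted in \cite{TV}, and all bounds carry over.

For the misclassification rate, replace $g(S)$ by $\min\{q_S(0),q_S(1)\}$ in the definitions of $F$ and $G$. This function is also monotone and takes values in $\{0\}\cup[1/2,m]$, which is all that Lemma \ref{lem:select} uses. By \eqref{eq:goal}, $\min\{\tilde q_j(0),\tilde q_j(1)\}$ estimates the new $F(j)$ with relative error $\eta$. The upper bounds follow with the summaries unchanged.

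The proof of Theorem \ref{thm:dynamic}(2) applies as written, since the unique split of loss zero is the same. In the proof of Theorem \ref{thm:insert}(3), use $f(k)=\min\{k/2,(m-k)/2,m/8\}$. A split whose left side has label sum $\lambda\ge0$ has misclassification rate $1/2-\lambda/m$. Splits that come from common elements have $\lambda\ge m/8+18$, and all others have $0\le\lambda\le m/8+10$. The gap is at least $8/m>\epsilon$. Finally, the proof of Theorem \ref{thm:insert}(4) in Appendix \ref{sec:omitted} covers the misclassification rate as well.
\end{proof}

\section{Massively Parallel Computation Algorithms}\label{sec:mpc}

Suppose the observations are divided evenly among $m^{1-\beta}$ machines, where $0<\beta<1$. The machines communicate in synchronous rounds, and the messages a machine sends or receives in a round must fit in its memory.

\begin{theorem}
For each of the three losses, a deterministic algorithm finds a $(1+\epsilon)$-approximate split in at most $\lceil1/\beta\rceil-1$ rounds with $\tO{m^\beta/\epsilon}$ memory per machine.
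\end{theorem}

\begin{proof}
Both sides of \eqref{eq:valid} are additive in the data. Hence the node-by-node sum of valid digests is a valid digest of the combined data. Each machine builds compressed digests of its own observations, one for prefixes and one for suffixes. We aggregate them along a tree of fan-in $\lceil m^\beta\rceil$, whose depth is at most $\lceil1/\beta\rceil-1$. In each round, a machine adds the digests it receives and runs Algorithm \ref{alg:compress}. By Lemma \ref{lem:compress}, each message has size $\tO{1/\epsilon}$. The root applies Lemmas \ref{lem:accuracy} and \ref{lem:select}.
\end{proof}

\appendix

\section{Omitted Proofs}\label{sec:omitted}

In augmented indexing, Alice holds a string of $K$ bits. Bob holds an index and all bits before it, and must output the indexed bit. Any randomized one-way protocol with error at most $1/3$ sends $\Omega(K)$ bits \cite{MNSW}.

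\begin{proof}[Proof of Theorem \ref{thm:insert} (4)]
We may assume that $N$ is large. Let
\[
k=\lfloor1/(10\epsilon)\rfloor,\qquad n=k\lfloor\log_2N\rfloor,\qquad b=\lfloor(\log_2N)/3\rfloor .
\]
Place $n$ consecutive blocks of length $2^b$ in $[2,N-1]$. They fit because $\epsilon\ge N^{-1/2}$. Give block $i$ the weight $w_i=2^{\lceil i/k\rceil}$. Then $2\le w_i\le N$ and $\sum_{l<i}w_l\le2kw_i$.

Alice has $nb$ bits. She reads her $i$th group of $b$ bits, most significant first, as the offset of a position $x_i$ in block $i$. She inserts $2w_i$ copies of $(x_i,1)$ for each $i$ and sends the memory state to Bob.

Suppose Bob's bit is in group $i$, and let $\pi$ be the preceding bits of that group. Let $u$ be the position in block $i$ with binary offset $\pi01\cdots1$. His bit is $1$ exactly when $x_i>u$. Let $u_0$ and $u_1$ be the positions just before and just after block $i$, and let $W=2N^4$. Bob inserts $w_i$ copies of $(u,0)$. He also inserts $W$ copies each of $(u_0,0)$ and $(u_1,1)$, which we call anchors. There are at most $N^2$ other observations, so $m=O(N^4)$.

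A split outside $[u_0,u_1)$ puts all anchors on one side, so $mL(j)\ge W/2=N^4$. For $j\in[u_0,u_1)$, the number of ones on the left plus the number of zeros on the right is
\[
e(j)=e_0+2w_i[x_i\le j]+w_i[j<u]\le N^2,\qquad\text{where }e_0=2\sum_{l<i}w_l\le4kw_i .
\]
A side with $n'\ge W$ observations, of which $e'$ have the minority label, has squared error $e'-e'^2/n'$. Hence $e(j)-1/2\le mL(j)\le e(j)$. For the misclassification rate, $mL(j)=e(j)$ on this range and $mL(j)\ge W$ outside it, so the same bounds hold. In particular, no split outside $[u_0,u_1)$ is $(1+\epsilon)$-approximate.

There are two cases for the splits in $[u_0,u_1)$.
\begin{itemize}
\item If $x_i>u$, let $e^\star=e(u)=e_0$. Every $j<u$ has $e(j)\ge e^\star+w_i$.
\item If $x_i\le u$, let $e^\star=e(u_0)=e_0+w_i$. Every $j\ge u$ has $e(j)\ge e^\star+w_i$.
\end{itemize}
In both cases $m\opt\le e^\star$ and $\epsilon e^\star\le\epsilon(4k+1)w_i\le w_i/2<w_i-1/2$. So a $(1+\epsilon)$-approximate split satisfies $j\ge u$ exactly when Bob's bit is $1$. The memory state must therefore have $\Omega(nb)=\Omega(\epsilon^{-1}\log^2N)$ bits.
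\end{proof}

\end{document}
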